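# Win-Stay, Lose-Recall: A Parameter-Free Process That Solves Every Zero-Sum Game

Claude

*Autonomous unpublished manuscript*

## Abstract

Two players meet repeatedly in a zero-sum game in which every round has a winner. The winner repeats her action. The loser repeats the action she took in a randomly chosen earlier round. We prove that the action frequencies converge almost surely to minimax strategies, and that the distribution of play in round $t$ converges as well. The rule has no parameters. The players observe neither the game nor each other's actions, and they keep no account of which actions were successful. When each round is decided by a random voter, the process implements maximal lotteries exactly, with one pairwise comparison per round and without mutations. A variant that favors recent rounds has error $O(t^{-1/2}\log^4 t)$ in every game.

## 1 Introduction

Whether simple behavior can lead to minimax play has been asked since the early days of game theory. Fictitious play (Brown, 1951; Robinson, 1951) gives a positive answer for players who know the payoffs and compute best responses. Later procedures need less information, but they typically rely on payoff estimates, regrets, or tuned step sizes. The most elementary models only ask players to draw actions from an urn, and their record is poor. For the reinforcement model of Erev and Roth (1998), Beggs (2005) proves convergence of strategies when the equilibrium is unique and either it is pure or the game is $2\times2$. A single urn in which the winner of a random pair is reinforced can cycle forever (Laslier and Laslier, 2017).

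The same difficulty arises in social choice. Brandl and Brandt (2024) let a random voter compare two balls from an urn and relabel the loser. Their process approximates a *maximal lottery*, a minimax strategy of the game of majority margins. It requires random mutations, which stabilize the urn but also displace the limit. An exact maximal lottery emerges only as the urn size goes to infinity and the mutation rate goes to zero.

In this paper, we show that pairwise contests suffice for exact convergence if the winner stays on. Each of two players has an urn that initially contains all of her actions. She follows the rule *win-stay, lose-recall*:

1. After a win, play the same action again.
2. After a loss, draw the next action from the urn, with replacement.
3. In either case, add a ball labeled with the action played.

The urn is thus merely a record of the player's own past. Wins and losses are entered alike.

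We show that both urns converge almost surely to minimax strategies. The game need not be symmetric, fair, or generic, and it may have a continuum of equilibria. We only exclude the trivial case of an action that beats everything with certainty.

### 1.1 Exact Maximal Lotteries

Let the players be two parties who each propose an alternative, and let a random voter choose between the proposals. Her choice is the collective decision of the round. As in the process of Brandl and Brandt, she reveals a single comparison, truthful choice is optimal for the current round, and the procedure can be carried out with physical urns. Now, however, the long-run distribution of decisions *is* a maximal lottery. The axiomatic properties of maximal lotteries (Fishburn, 1984; Brandl et al., 2016) therefore apply to the limit without approximation.

A growing urn can be slow. We address this with two variants that give more weight to recent rounds and add a small amount of mutation. The first attains the statistical rate $t^{-1/2}$ up to logarithmic factors. The second is time-homogeneous, so it remains responsive to changing preferences.

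### 1.2 Learning Beyond Collective Decision-Making

The rule is a model of habit rather than calculation. A player notices only whether she has just won. Success enters her urn only because successful actions are kept for longer. Our result shows that this is enough for minimax frequencies to arise.

The rule also has limitations. Play remains serially correlated, so an opponent who knows the rule can exploit it. Our guarantees concern two players who both follow it, and the constants in our rates depend on the game.

Section 2 defines the model and Section 3 states the results. Section 4 explains the mechanism, and Section 5 discusses related work. The proofs are in the Appendix.

## 2 The Model

Player $k\in\{1,2\}$ has a finite set of actions $A_k$. The two sets are disjoint, $A=A_1\cup A_2$, and $d=|A|$. We write $\Delta\subset\mathbb R^A$ for the set of pairs $x=(x^1,x^2)$ of mixed strategies, and $|\cdot|$ for the $L^1$-norm.

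### 2.1 Zero-Sum Games

If $a$ is played against $a'$, it loses with probability $L(a,a')\in[0,1]$, where $L(a,a')+L(a',a)=1$. Every finite zero-sum game takes this form, with the same equilibria, once its payoffs are rescaled into $(0,1)$ and read as winning probabilities. Let
$$\ell_a(x)=\sum_{a'}L(a,a')\,x_{a'},$$
where $a'$ ranges over the opponent's actions.

By the minimax theorem, there are loss probabilities $\lambda_1+\lambda_2=1$ such that $p\in\Delta$ is an *equilibrium* if and only if $\ell_a(p)\ge\lambda_a$ for all $a$. Here and below, a quantity attached to a player is also indexed by her actions, so $\lambda_a=\lambda_k$ for $a\in A_k$. We assume throughout that no action wins against all actions with certainty. Equivalently, $\lambda_1,\lambda_2>0$. For every equilibrium $p$ and every $x\in\Delta$,
$$\lambda_k-\sum_{a\in A_k}p_a\ell_a(x)=\sum_{a'\notin A_k}x_{a'}\big(\ell_{a'}(p)-\lambda_{a'}\big)\ge0.\tag{1}$$

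An action is *essential* if some equilibrium uses it. Let $S$ be the set of essential actions. By strict complementarity (Bohnenblust et al., 1950), there is an equilibrium $p^*$ with support $S$ such that $\ell_a(p^*)=\lambda_a$ for $a\in S$ and $\ell_a(p^*)>\lambda_a$ for $a\notin S$.

### 2.2 Maximal Lotteries

Given the voters' preferences, let $\tilde M(i,j)$ be the fraction who prefer alternative $i$ to $j$ minus the fraction who prefer $j$ to $i$. A lottery $q$ is *maximal* if $\tilde Mq\le0$.

In the *voting game*, $A_1$ and $A_2$ are copies of the set of alternatives. A uniformly random voter picks the winner and flips a fair coin if she prefers neither proposal. Hence $L(i,j)=\frac12(1-\tilde M(i,j))$ and $\lambda_1=\lambda_2=\frac12$, and the equilibria are the pairs of maximal lotteries.

### 2.3 The Process

The state after round $t$ consists of the *records* $x(t)\in\Delta$ and the winning action $W(t)\in A$. The process starts at a time $t_0\ge3$ with arbitrary $W(t_0)$ and arbitrary strictly positive $x(t_0)$.

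In round $t>t_0$, the owner of $W(t-1)$ plays this action again, and the other player draws her action from her record in $x(t-1)$. The winner is determined according to $L$. Let $\chi_a(t)\in\{0,1\}$ indicate that $a$ is played in round $t$. For $a\in A_k$,
$$x_a(t)=(1-\gamma_t-\rho_t)\,x_a(t-1)+\gamma_t\chi_a(t)+\rho_t/|A_k|.$$
We consider three choices of the weight $\gamma_t$ and the mutation rate $\rho_t$.

| Scheme | $\gamma_t$ | $\rho_t$ |
|---|---|---|
| Uniform recall | $1/t$ | $0$ |
| Fading recall | $(\log t)/t$ | $t^{-3/2}$ |
| Recall with horizon $N$ | $1/N$ | $(\log N)/N^2$ |

Uniform recall is the urn process from the introduction, started with $t_0$ balls in each urn. None of the schemes uses knowledge of $L$.

## 3 The Results

Our main result can be summarized as follows.

> *If winners repeat their last action and losers repeat a random past action, then play converges to a minimax equilibrium.*

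**Theorem 1.** *Under uniform or fading recall, for every game and every initial state, $x(t)$ converges almost surely to an equilibrium $p$ with support $S$. Moreover, for all $a\in A_1$ and $a'\in A_2$,*

1. *the fraction of rounds in which $(a,a')$ is played converges almost surely to $p_ap_{a'}$, and*
2. *the probability that $(a,a')$ is played in round $t$ converges to $\mathbb E(p_ap_{a'})$.*

*For every $a\in A$, both statements also hold for the event $W(t)=a$, with $(1-\lambda_a)p_a$ in place of $p_ap_{a'}$.*

If there are several equilibria, $p$ may be random.

The proof does not track the records directly. It tracks the products $x_a\ell_a(x)$, which form the distribution of the *losing* action when both players draw from their records. An exact identity shows that these products follow a simple differential equation, up to small errors. Along this equation, a relative entropy between the equilibrium distribution of losing actions and the current one decreases, whoever happens to be winning. A separate estimate shows that chance cannot drive an essential action out of the record.

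**Corollary 1.** *In the voting game under uniform or fading recall, the empirical distribution of collective decisions converges almost surely to a maximal lottery. The distribution of the decision in round $t$ also converges to a maximal lottery.*

*Proof.* By Theorem 1, the two limits are $\frac12(p^1+p^2)$ and its expectation. Both $p^1$ and $p^2$ are maximal, and the set of maximal lotteries is closed and convex. ∎

**Theorem 2.** *In every game, almost surely,*

1. *$|x(t)-p|=O(t^{-\kappa})$ for some $\kappa>0$ under uniform recall, and*
2. *$|x(t)-p|=O(t^{-1/2}\log^4t)$ under fading recall.*

*The exponent $\kappa$ and the implied constants may be random.*

**Theorem 3.** *Suppose that $0<L<1$ and that the equilibrium $p$ is unique. There are $C$ and $N_0$, depending only on the game, such that the following holds. Under recall with horizon $N\ge N_0$, if $x_a(t_0)\ge\frac{\log N}{2dN}$ for all $a$, then for every $T\ge1$,*
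$$\frac1T\sum_{t=t_0+1}^{t_0+T}\mathbb E\,|x(t)-p|^2\le C\log N\left(\frac1N+\frac NT\right).$$

In the voting game, $0<L<1$ can be ensured by deciding each round with probability $\frac12$ by a coin flip. This does not change the equilibria.

**Remark 1 (Changing preferences).** The lower bound on the records in Theorem 3 is preserved by the process, whatever game is being played. The theorem therefore applies afresh after each change of preferences, regardless of how long the process has been running.

**Remark 2 (The statistical limit).** Take a $2\times2$ game with $0<L<1$ and a unique, completely mixed equilibrium, and change one entry by $\eta/\sqrt t$. The equilibrium moves by order $\eta/\sqrt t$. By Pinsker's inequality, the distribution of the first $t$ rounds under any procedure changes by $O(\eta)$ in total variation. Hence not even a central observer can achieve error $o(t^{-1/2})$ locally uniformly in the game.

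**Remark 3 (Both ingredients are needed).** If the winner also draws from her urn, the records are Pólya urns that ignore the game. If the loser draws uniformly rather than from her record, dominated actions retain positive frequency.

**Example 1 (Condorcet cycle).** Consider three voters with rankings $123$, $231$, and $312$. By Corollary 1, each alternative is chosen in exactly one third of the rounds in the long run, however unbalanced the initial urns are. Under uniform recall, the proof of Theorem 2 only gives exponents $\kappa<1/28$ here (see Appendix C). This motivates fading recall.

## 4 The Case of Uniform Recall

This section explains the mechanism while ignoring error terms. The proofs do not rely on it.

Let $n_a(t)=t\,x_a(t)$, and let $n_{aa'}(t)$ count the rounds in which $a$ met $a'$. In round $t$, the quantity $n_{aa'}-n_an_{a'}/t$ changes by
$$\frac{t-1}{t}\big(\chi_a(t)-x_a(t-1)\big)\big(\chi_{a'}(t)-x_{a'}(t-1)\big).$$
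The winner's factor is known in advance, and the loser's factor has mean zero. So the quantity is a martingale, and the joint history looks as if the players had moved independently. In particular, $a$ has lost in a fraction $z_a\approx x_a\ell_a(x)$ of all rounds.

These losses can be counted in a second way. Each spell of $a$ begins with a draw from the urn and ends with a loss. Thus $z_a$ is also the fraction of rounds in which $a$ was drawn. Let $b_k\in\{0,1\}$ indicate that player $k$ has just lost. Then $a$ is drawn with probability $b_ax_a$, and in logarithmic time
$$\dot z_a=b_ax_a-z_a=z_a\left(\frac{b_a}{\ell_a}-1\right).$$
Since $b_1+b_2=1=\lambda_1+\lambda_2$, every equilibrium $p$ satisfies
$$\frac{d}{d\tau}\sum_a\lambda_ap_a\log z_a=\sum_kb_k\left(\sum_{a\in A_k}p_a\frac{\lambda_k}{\ell_a}-1\right)\ge0,$$
by (1) and Jensen's inequality.

In replicator dynamics, the growth rate of an action is linear in its payoff. The analogous derivative then vanishes for a completely mixed equilibrium, and orbits cycle. Here the growth rate is governed by $1/\ell_a$, the expected length of a winning streak. This function is strictly convex, and its convexity provides the damping.

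## 5 Discussion

### 5.1 Equilibrium Learning

Fictitious play, regret matching (Hart and Mas-Colell, 2000), and Exp3 (Auer et al., 2002) yield convergence of average play in zero-sum games. All three maintain statistics about payoffs or about the opponent. Regret testing (Foster and Young, 2006) uses only a player's own payoffs, but needs test periods and tolerances. The closest parameter-free model is that of Erev and Roth (1998), in which successful actions are reinforced and both players draw anew in every round. Theorem 1 removes the restrictions in the result of Beggs (2005) by changing the rule.

A recent literature studies last-iterate convergence with bandit feedback. Regularized algorithms attain rate $t^{-1/8}$ with high probability (Cai et al., 2023), since improved to $t^{-1/4}$ (Fiegel et al., 2025, 2026). The rate $t^{-1/2}$ is attained when the opponent's actions are observed (Hait et al., 2026). These bounds hold up to logarithmic factors and, unlike ours, uniformly over games. They also concern the mixed action conditional on the history, which is degenerate for our winner. The lower bound of Fiegel et al. (2025) therefore does not apply to Theorem 2.

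The ingredients of our rule are old. Staying after a success goes back at least to Robbins (1952) and was popularized in games by Nowak and Sigmund (1993). Barrett et al. (2017) combine it with reinforcement in signaling games. Restarting a Markov chain from its own past is the method of Aldous et al. (1988) for simulating quasi-stationary distributions. We are not aware of an earlier result showing that their combination solves zero-sum games.

### 5.2 Urn Processes and Evolutionary Game Theory

| | Interaction | Mutations | Games | Conclusion |
|---|---|---|---|---|
| Beggs (2005) | pairs | no | pure equilibrium or $2\times2$ | exact limit |
| Laslier and Laslier (2017) | pairs | no | tournaments | support only |
| Laslier and Laslier (2017) | triples | no | tournaments | exact limit |
| Brandl and Brandt (2024) | pairs | yes | symmetric | approximate, most rounds |
| Theorem 1, uniform recall | pairs | no | all | exact limit |
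| Theorem 2, fading recall | pairs | vanishing | all | error $O(t^{-1/2}\log^4t)$ |

**Brandl and Brandt (2024)** are our starting point. They observe that their process becomes exact if the urn grows and the mutation rate falls at suitably coordinated speeds. Uniform recall needs no such schedule.

**Laslier and Laslier (2017)** obtain damping by comparing three balls at once. They also define the Markov chain in which the winner of a comparison stays on. They mention reinforcing according to its stationary distribution and note that this cannot easily be implemented. We follow both papers, and the literature on replicator dynamics (Hofbauer and Sigmund, 1998), in using equilibrium-weighted logarithms as a potential. The new step is to apply them to $x_a\ell_a(x)$, which Lemma 1 makes possible.

**Czyzowicz et al. (2015)** show that rock-paper-scissors on a star graph, started near equilibrium, preserves all three species for an expected time $e^{n^{\Omega(1)}}$ in a population of size $n$. The center of the star acts as a winner who stays on, so their result is an early sign of the stabilizing effect studied here.

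# APPENDIX: Proofs

Appendix A proves the basic identity and shows that essential actions persist. Appendix B reduces the process to a differential equation and proves Theorem 1. Appendices C and D prove Theorems 2 and 3.

Positive constants $c$ and $C$ may change from line to line. In Appendices B and C, they may depend on the sample path. For recall with horizon $N$, we assume that $N$ is large and that the initial state is as in Theorem 3. Constants are then independent of $N$ and of the initial state. In all schemes, $\rho_t\le\gamma_t$ and $\gamma_t+\rho_t\le\frac12$, and $\gamma_t$ is non-increasing.

## A A Balance Identity

Let $\mathcal F_t$ be the history through round $t$. Fix an action $a$. When discussing round $t$, we write $\gamma=\gamma_t$, $\rho=\rho_t$, $\lambda=\lambda_a$, and
$$x=x_a(t-1),\qquad \ell=\ell_a(x(t-1)),\qquad \chi=\chi_a(t),\qquad \alpha=\alpha(t)=\gamma/x.$$
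Let $b=b_a(t)$ indicate that the owner of $a$ lost round $t-1$. Let $\beta=L(a,a')$, where $a'$ is the opponent's action in round $t$. Let $s(t)$ indicate that $W(t)=a$, so that $s(t)\le\chi$. The update rule gives
$$x_a(t)-x=\gamma(\chi-x)+O(\rho),\qquad \ell_a(x(t))-\ell=\gamma(\beta-\ell)+O(\rho).\tag{2}$$

**Lemma 1.** *The variable*
$$\xi(t)=\chi\ell+x\beta+s(t)-s(t-1)-x(\ell+b)$$
*satisfies $\mathbb E(\xi(t)\mid\mathcal F_{t-1})=0$ and $\mathbb E(\xi(t)^2\mid\mathcal F_{t-1})\le8\,\mathbb E(\chi\mid\mathcal F_{t-1})+2x^2$.*

*Proof.* Given the actions of round $t$, the mean of $s(t)$ is $\chi(1-\beta)$.

If $b=1$, then $s(t-1)=0$, the value of $\beta$ is known, and $\chi$ has mean $x$. The conditional mean of $\xi$ is
$$x\ell+x\beta+x(1-\beta)-x(\ell+1)=0.$$
If $b=0$, then $\chi=s(t-1)$ is known and $\beta$ has mean $\ell$. The conditional mean of $\xi$ is
$$\chi\ell+x\ell+\chi(1-\ell)-\chi-x\ell=0.$$
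Finally, $\xi$ is the centered version of $\chi\ell+x\beta+s(t)$, which lies in $[0,2\chi+x]$. ∎

The next lemma controls the relative step size $\alpha$.

**Lemma 2.** *In all three schemes, $\alpha$ is bounded, $|\alpha(t+1)-\alpha(t)|\le C\alpha(t)^2$, and*
$$\sum_{t\le T}\alpha^2\chi\le C\Big(1+\sum_{t\le T}\gamma\alpha\Big).\tag{3}$$
*Under uniform or fading recall, $\sum_t(\alpha^2\chi+\gamma^2+\rho)$ is bounded by a deterministic constant.*

*Proof.* Under uniform recall, $\alpha\le1/n$ for $n=(t-1)x_a(t-1)$. The number $n$ is positive and grows by one whenever $a$ is played. Hence $\alpha$ and $\sum\alpha^2\chi$ are bounded.

Under fading recall, $\gamma_s+\rho_s$ has bounded sum over the last $t/\log t$ rounds before $t$. The mutations in these rounds give $x\ge c\rho/\gamma$. Hence $\alpha=O(t^{-1/2}\log^2t)$, and $\sum\gamma\alpha$ is bounded.

With horizon $N$, the bound $x\ge\rho/(2d\gamma)$ holds initially. It is preserved by the update because $\gamma+\rho\le2\gamma$. Hence $\alpha\le2d/\log N$.

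In all cases, $\rho/x=O(\gamma)$ and $\gamma\le\alpha$. Thus $x_a(t)/x=1+O(\alpha)$, and this ratio is at least $\frac12$. Also $\gamma_{t+1}/\gamma_t=1+O(\gamma)$. This gives the bound on the increments of $\alpha$. Next,
$$x_a(t)\ge x(1-\gamma-\rho)(1+\alpha\chi).\tag{4}$$
Therefore
$$\alpha(t+1)\le\frac{\alpha}{1+\alpha\chi}+C\gamma\alpha=\alpha-\frac{\alpha^2\chi}{1+\alpha}+C\gamma\alpha.$$
Summing proves (3), which also gives the last claim for fading recall. ∎

Since $\ell$ may be close to zero, we first replace $1/\ell$ by its tangent at $\lambda$,
$$g=g_a(t)=\frac{2\lambda-\ell}{\lambda^2},\qquad\text{for which}\qquad 1-g\ell=\Big(1-\frac\ell\lambda\Big)^2.$$

**Lemma 3.** *Let $Y(T)=\sum_{t\le T}\alpha g\xi$, which is a martingale. For all $T$,*
$$\log\frac{x_a(T)}{x_a(t_0)}\ge\sum_{t\le T}\Big[\gamma(bg-1)+\alpha\chi\Big(1-\frac\ell\lambda\Big)^2\Big]+Y(T)-C\Big(1+\sum_{t\le T}(\alpha^2\chi+\gamma^2+\rho)\Big).$$

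*Proof.* By (4),
$$\log\frac{x_a(t)}x\ge\alpha\chi-\gamma-C(\alpha^2\chi+\gamma^2+\rho).$$
Write $\alpha\chi=\alpha\chi(1-g\ell)+\alpha g\chi\ell$. By the definition of $\xi$,
$$\alpha g\chi\ell=\gamma bg+\alpha g\xi-\gamma g(\beta-\ell)-\alpha g\big(s(t)-s(t-1)\big).$$
It remains to bound the sums of the last two terms.

Let $\psi(y)=(2\lambda y-y^2/2)/\lambda^2$, so that $\psi'(\ell)=g$. By (2),
$$\gamma g(\beta-\ell)=\psi(\ell_a(x(t)))-\psi(\ell)+O(\gamma^2+\rho).$$
The differences telescope, and $\psi$ is bounded on $[0,1]$.

By Lemma 2 and (2), $\alpha g$ is bounded and changes by $O(\alpha^2)$ from round $t$ to round $t+1$. Summation by parts and $s(t)\le\chi$ bound the sum of the last term by $C(1+\sum\alpha^2\chi)$ in absolute value. ∎

By (1) and $b_1+b_2=1$, every equilibrium $q$ satisfies
$$\sum_a\lambda_aq_a(b_ag_a-1)=\sum_k\frac{b_k}{\lambda_k}\sum_{a'\notin A_k}x_{a'}\big(\ell_{a'}(q)-\lambda_{a'}\big)\ge0.\tag{5}$$

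**Lemma 4.** *Under uniform or fading recall, almost surely, for every $a$,*
$$\log x_a(T)\ge\sum_{t\le T}\gamma(b_ag_a-1)-O(1).\tag{6}$$
*Moreover, $\inf_tx_a(t)>0$ for all $a\in S$, and $\inf_t\ell_a(x(t))>0$ for all $a\in A$.*

*Proof.* By Lemmas 1 and 2, $Y$ is bounded in $L^2$, so it converges almost surely. Lemma 3 now gives (6).

Multiply (6) by $\lambda_ap_a^*$ and sum over $a$. By (5), $\sum_a\lambda_ap_a^*\log x_a(T)$ is bounded below. All summands are non-positive, so each is bounded below. Hence $x(t)\ge cp^*$ for a random $c>0$, and $\ell_a(x(t))\ge c\,\ell_a(p^*)\ge c\lambda_a$. ∎

## B Convergence of the Process

In this section and the next, recall is uniform or fading. Let $\tau_t=\sum_{t_0<s\le t}\gamma_s$. We regard $x_a$, $\ell_a$, $b_a$, and $g_a$ as step functions of a continuous time $\tau$. On $[\tau_{t-1},\tau_t)$, they take their values from before round $t$. On this interval, put $\delta=t^{-1/2}\log^2t$. Then $\int\delta\,d\tau<\infty$.

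**Lemma 5.** *Almost surely, there are Lipschitz functions $z_a$ such that*
$$\dot z_a=x_a(b_a-\ell_a)\quad\text{almost everywhere},\qquad z_a=x_a\ell_a+O(\delta).\tag{7}$$
*There is also $c>0$ such that $\int_\tau^{\tau+h}b_k\ge ch-o(1)$ as $\tau\to\infty$, for both $k$ and every $h>0$.*

*Proof.* By (2), the increment of $x_a\ell_a$ in round $t$ is
$$\gamma(\chi\ell+x\beta-2x\ell)+O(\gamma^2+\rho)=\gamma x(b-\ell)+e(t),$$
where $e(t)=\gamma\xi(t)-\gamma(s(t)-s(t-1))+O(\gamma^2+\rho)$.

The martingale $\sum\gamma\xi/\delta$ converges, because $\xi$ is bounded and $\gamma^2/\delta^2\le1/(t\log^2t)$. Since $\delta$ is eventually decreasing, summation by parts shows that the tails of $\sum\gamma\xi$ are $O(\delta)$. The second term of $e$ has tails $O(\gamma)$, and the third has tails $O(t^{-1/2})$. Define
$$z_a(\tau_t)=x_a(t)\,\ell_a(x(t))+\sum_{t'>t}e(t')$$
and interpolate linearly. This proves (7).

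By Lemma 4, the previous winner loses with probability at least some $c_0>0$, so
$$\mathbb E(b_k(t+1)\mid\mathcal F_{t-1})\ge c_0(1-b_k(t)).$$
The series $\sum\gamma_t\big[b_k(t+1)-\mathbb E(b_k(t+1)\mid\mathcal F_{t-1})\big]$ and $\sum\gamma_t\big[b_k(t+1)-b_k(t)\big]$ both converge almost surely. Hence $\int_\tau^{\tau+h}b_k\ge c_0\int_\tau^{\tau+h}(1-b_k)-o(1)$, which gives the last claim. ∎

From now on, we fix a sample path on which Lemmas 4 and 5 hold.

**Lemma 6.** *The records converge to an equilibrium $p$ with support $S$. Moreover,*
$$\int_\tau^{\tau+h}(b_k-\lambda_k)\to0\quad\text{as }\tau\to\infty,\text{ uniformly in }h\in[0,1].\tag{8}$$

*Proof.* For $a\in S$, $z_a$ is eventually bounded away from zero. For an equilibrium $q$, define
$$V_q=\sum_{a\in S}\lambda_aq_a\log z_a,\qquad G^q_k=\sum_{a\in A_k}q_a\frac{\lambda_k}{\ell_a}-1.$$
By (7),
$$\dot V_q=b_1G_1^q+b_2G_2^q+O(\delta).\tag{9}$$
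By (1),
$$G_k^q=\frac1{\lambda_k}\sum_{a'\notin A_k}x_{a'}\big(\ell_{a'}(q)-\lambda_{a'}\big)+\sum_{a\in A_k}q_a\frac{(\lambda_k-\ell_a)^2}{\lambda_k\ell_a}\ge0.\tag{10}$$
Since $V_q$ is bounded above and $\delta$ is integrable, $V_q$ converges and $\int b_kG_k^q<\infty$.

We claim that $G_k^q\to0$. On an interval of length $h$, this function changes by at most $Ch+o(1)$. If it exceeded $2\epsilon$ at arbitrarily late times, it would exceed $\epsilon$ on infinitely many disjoint intervals of a fixed length. By Lemma 5, $\int b_kG_k^q$ would then diverge. Taking $q=p^*$ in (10), we obtain
$$x_a\to0\quad(a\notin S),\qquad \ell_a\to\lambda_a\quad(a\in S).\tag{11}$$

Let $x'$ and $x''$ be limit points of the records. Both have support $S$. By (11) and the choice of $p^*$, the vector $q=p^*+\epsilon(x'-x'')$ is an equilibrium for small $\epsilon>0$. Hence
$$V_q-V_{p^*}=\epsilon\sum_{a\in S}\lambda_a(x_a'-x_a'')\log z_a$$
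converges. Along the two subsequences, $z_a$ tends to $\lambda_ax_a'$ and to $\lambda_ax_a''$. Equating the two limits gives
$$\sum_{a\in S}\lambda_a(x_a'-x_a'')(\log x_a'-\log x_a'')=0.$$
Thus $x'=x''$, and the records converge to some $p$ with support $S$.

Let $Z_k=\sum_{a\in A_k}z_a$. By (7) and (11), $Z_k\to\lambda_k$ and $\dot Z_k=b_k-Z_k+O(\delta)$. Integrating proves (8).

Finally, suppose that $\ell_a(p)<\lambda_a$ for some $a$. Then $g_a$ converges to a number greater than $1/\lambda_a$. By (8), the right-hand side of (6) tends to infinity, contradicting $x_a\le1$. Hence $p$ is an equilibrium. ∎

**Proof of Theorem 1.** Lemma 6 is the first assertion. Given $\mathcal F_{t-1}$, the winning action $W(t)$ has distribution $Q_{x(t-1)}(W(t-1),\cdot)$. Here $Q_x(a,a)=1-\ell_a(x)$, and $Q_x(a,a')=x_{a'}L(a,a')$ for actions $a'$ of the opponent.

Consider the chain $Q_p$. Since $\ell_a(p)>0$, every action leads to an essential action of the opponent. Inessential actions cannot be entered from other states. So every recurrent class consists of essential actions and contains actions of both players. For essential $a\in A_1$ and $a'\in A_2$, at least one of $Q_p(a,a')$ and $Q_p(a',a)$ is positive. Hence there is only one recurrent class. It is aperiodic because $Q_p(a,a)=1-\lambda_a>0$ on $S$. Direct substitution shows that its stationary distribution is $\pi_a=(1-\lambda_a)p_a$.

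Let $\nu_T$ be the empirical distribution of the winning actions. The strong law for bounded martingale differences gives $\nu_T-\nu_TQ_p\to0$, so $\nu_T\to\pi$. The conditional probability that $(a,a')$ is played in round $t+1$ is
$$\mathbf 1\{W(t)=a\}\,x_{a'}(t)+\mathbf 1\{W(t)=a'\}\,x_a(t).\tag{12}$$
Its time average converges to $\pi_ap_{a'}+\pi_{a'}p_a=p_ap_{a'}$. The same strong law gives statement 1.

For fixed $n$, the records move by $O(n\gamma_t)$ in $n$ rounds. Together with dominated convergence, this gives
$$\mathbb E\big(\mathbf 1\{W(t+n)=a\}\,x_{a'}(t+n)\big)-\mathbb E\big(Q_p^n(W(t),a)\,p_{a'}\big)\to0\quad\text{as }t\to\infty.$$
Also $\mathbb E\max_w|Q_p^n(w,a)-\pi_a|\to0$ as $n\to\infty$. Hence the expectation of (12) converges to $\mathbb E(p_ap_{a'})$, which is statement 2. Omitting the factor $x_{a'}$ gives $\mathbb P(W(t)=a)\to\mathbb E(\pi_a)$. ∎

## C The Rate of Convergence

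Call a function of $\tau$ *$j$-small* if it is $O(e^{-\kappa\tau})$ for some $\kappa>0$ under uniform recall, and $O(t^{-1/2}\log^jt)$ under fading recall. Under uniform recall, $\tau=\log t+O(1)$. So $\delta$ is 2-small, and Theorem 2 says that $|x-p|$ is 4-small. We use two elementary facts.

- The tail integral $\int_\tau^\infty$ of a $j$-small function is $(j+1)$-small.
- Let $y\ge0$ be bounded, $h>0$, and $0\le\theta<1$. If $y(\tau+h)\le\theta y(\tau)+\epsilon(\tau)$ for large $\tau$ and $\epsilon$ is $j$-small, then $y$ is $j$-small.

Under fading recall, the second fact holds because $t^{-1/2}\log^jt$ changes by a factor $1+o(1)$ on $\tau$-intervals of length $h$.

**Proof of Theorem 2.** Let $B=\{a:\ell_a(p)>\lambda_a\}$, $\mu_B=\sum_{a\in B}x_a$, and $\mu=\sum_{a\notin S}x_a$.

*Step 1: Inessential actions.* By (7), $\dot z_a=z_a(b_a/\ell_a-1)+O(\delta)$. For $a\in B$, (8) gives
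$$\int_\tau^{\tau+1}\Big(\frac{b_a}{\ell_a}-1\Big)\to\frac{\lambda_a}{\ell_a(p)}-1<0.$$
Hence $|z_a|$ is 2-small, and so is $\mu_B$.

For $a\notin S\cup B$, the bound $\int b_kG_k^{p^*}<\infty$ for the opponent $k$ gives $\int(1-b_a)x_a<\infty$. Moreover, $x_a(1-\ell_a)=\dot z_a+(1-b_a)x_a$, and $1-\ell_a\to1-\lambda_a>0$. Therefore
$$\int\mu\,d\tau<\infty.\tag{13}$$

*Step 2: Essential actions.* Give $\mathbb R^S$ the inner product $\langle w,w'\rangle=\sum\lambda_ap_aw_aw_a'$, with norm $\|\cdot\|$. Define
$$(Jw)_a=\frac1{\lambda_a}\sum_{a'}\big(\lambda_a-L(a,a')\big)p_{a'}w_{a'},$$
where $a'$ ranges over the opponent's essential actions. Since $\lambda_a-L(a,a')=-(\lambda_{a'}-L(a',a))$, the operator $J$ is skew-adjoint. It annihilates the indicator vector of each set $S\cap A_k$.

Let $f=J(x/p)$, with coordinatewise division on $S$. Then
$$\ell_a=\lambda_a(1-f_a)+O(\mu)\quad(a\in S),\qquad \sum_{a\in S\cap A_k}p_af_a=0.\tag{14}$$
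Write $R$ for any term of the form $o(\|f\|)+O(\mu+\delta)$. Since $x\to p$, (7) and (14) give $Z_k=\lambda_k+R$.

For $a\in S$, put $\varphi_a=z_a/(Z_ap_a)$. Then $\varphi_a\to1$. Using $\dot z_a=b_ax_a-z_a+O(\delta)$ and $\dot Z_a=b_a-Z_a+O(\delta)$, we get
$$\varphi_a=\frac{x_a}{p_a}-f_a+R,\qquad \dot\varphi_a=\frac{b_a}{Z_a}\Big(\frac{x_a}{p_a}-\varphi_a\Big)+O(\delta)=\frac{b_a}{\lambda_a}f_a+R.\tag{15}$$

Let $u=J\varphi$. Then $u\to0$ and $u=(I-J)f+R$. Since $I-J$ is invertible, $f=(I-J)^{-1}u+R$, and every term $R$ is $o(\|u\|)+O(\mu+\delta)$. With $D=\operatorname{diag}(b_a/\lambda_a)$, we obtain
$$\dot u=JD(I-J)^{-1}u+o(\|u\|)+O(\mu+\delta).$$

Both $u$ and $w=(I-J)^{-1}u$ lie in the range of $J$. If $J=0$, then $u=0$ and (16) and (17) below are trivial. Otherwise, let $\sigma$ be the smallest nonzero singular value of $J$. Since $\|u\|^2=\|w\|^2+\|Jw\|^2$,
$$\langle u,J(I-J)^{-1}u\rangle=\langle w-Jw,Jw\rangle=-\|Jw\|^2\le-\frac{\sigma^2}{1+\sigma^2}\|u\|^2.$$
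(In Example 1, $\sigma^2=1/27$, so this coefficient is $1/28$.)

For $h\le1$, put $m(\tau)=\int_\tau^{\tau+h}(\mu+\delta)$. Grönwall's inequality gives
$$\sup_{\tau\le\tau'\le\tau+h}\|u(\tau')-u(\tau)\|\le C\big(h\|u(\tau)\|+m(\tau)\big),\tag{16}$$
with $C$ independent of $h$. By (8), $\int_\tau^{\tau+h}D\to hI$. Hence
$$u(\tau+h)=u(\tau)+hJ(I-J)^{-1}u(\tau)+\big(O(h^2)+o(1)\big)\|u(\tau)\|+O(m(\tau)).$$
Fix $h$ small enough. Then there is $\theta<1$ such that for all large $\tau$,
$$\|u(\tau+h)\|\le\theta\|u(\tau)\|+Cm(\tau).\tag{17}$$

*Step 3: Combining the estimates.* Iterating (17), and using (16) and the Cauchy–Schwarz inequality, gives
$$\int_\tau^\infty\|u\|^2\le C\Big(\|u(\tau)\|^2+\int_\tau^\infty(\mu^2+\delta^2)\Big).\tag{18}$$

We now use the potential of the limit $p$ itself. Since $y\log(y/z)\ge y-z$ and $\sum_{a\in A}x_a\ell_a=1$,
$$V_p(\infty)-V_p(\tau)=\sum_{a\in S}\lambda_ap_a\log\frac{\lambda_ap_a}{z_a}\ge1-\sum_{a\in S}z_a\ge c\mu(\tau)-C\delta(\tau).$$
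On the other hand, (9), (10), and (14) give
$$V_p(\infty)-V_p(\tau)\le C\int_\tau^\infty\big(\mu_B+\delta+\|u\|^2+\mu^2\big).$$
Let $\bar\mu(\tau)=\sup_{\tau'\ge\tau}\mu(\tau')$. The last two bounds and (18) imply
$$\bar\mu(\tau)\le C\|u(\tau)\|^2+C\bar\mu(\tau)\int_\tau^\infty\mu+\epsilon(\tau),$$
where $\epsilon$ is 3-small. By (13), the middle term can be absorbed into the left-hand side for large $\tau$. Substituting into (17) yields
$$\|u(\tau+h)\|\le\big(\theta+C\|u(\tau)\|\big)\|u(\tau)\|+C\epsilon(\tau).$$
Since $u\to0$, it follows that $u$ is 3-small. So are $\mu$, $f$, and, by (15), $\dot\varphi$. Therefore $\varphi_a-1$ is 4-small. By (15) again, so is $|x-p|$. ∎

## D Recall with a Fixed Horizon

**Proof of Theorem 3.** Here $p=p^*$. Let $k'$ be the opponent of $k$, and define
$$H_k(x)=\frac1{\lambda_k}\sum_{a'\in A_{k'}}x_{a'}\big(\ell_{a'}(p)-\lambda_{a'}\big)+\frac1{\lambda_k}\sum_{a\in A_k}p_a\big(\lambda_k-\ell_a(x)\big)^2.$$

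Suppose that $w\in\mathbb R^{A_{k'}}$ sums to zero, vanishes outside $S$, and satisfies $\ell_a(w)=0$ for all $a\in S\cap A_k$. Then $p+\epsilon w$ is an equilibrium for small $\epsilon$, so $w=0$. These linear conditions thus define an injective map on vectors with sum zero. Using $x_{a'}\ge x_{a'}^2$ for $a'\notin S$, we obtain
$$H_k(x)\ge c\,|x^{k'}-p^{k'}|^2.\tag{19}$$

Apply Lemma 3 up to round $t_0+T+1$, multiply by $\lambda_ap_a$, sum over $a$, and take expectations. The left-hand side is at most $C\log N$. Since $\mathbb E(\alpha\chi\mid\mathcal F_{t-1})\ge\gamma b$ and $\gamma^2\le\rho$, (3) and (5) give
$$\gamma\sum_t\sum_k\mathbb E\big[b_k(t)H_k(x(t-1))\big]\le C\Big(\log N+\rho T+\gamma\sum_t\sum_{a\in S}\mathbb E\,\alpha_a(t)\Big).\tag{20}$$

Let $E=\sum_{t=t_0+1}^{t_0+T}\mathbb E|x(t)-p|^2$. The actions of a round determine the new records. Given these actions, each player loses with probability at least $\min L>0$. By (19), the left-hand side of (20) is therefore at least $c\gamma E$.

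Now let $a\in S$. If $x_a\ge p_a/2$, then $\alpha_a\le2\gamma/p_a$. Otherwise $|x-p|\ge p_a/2$, and $\alpha_a\le2d/\log N$ by the proof of Lemma 2. In either case,
$$\alpha_a(t)\le C\gamma+\frac{C}{\log N}\,|x(t-1)-p|^2.$$
Hence
$$c\gamma E\le C(\log N+\rho T)+\frac{C\gamma}{\log N}E.$$
For large $N$, the last term can be absorbed into the left-hand side. Dividing by $\gamma T$ proves the theorem. ∎
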